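# Two Numbers per Portfolio: Value-at-Risk and Expected Shortfall Identify Diversifiable Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario generators are often fitted to the Value-at-Risk (VaR) and Expected Shortfall (ES) of many portfolios at one level. For a single portfolio, this pair leaves the shape of the tail undetermined, which motivates objectives that score the complete tail law. We ask what remains undetermined when the pair is matched for every linear portfolio. In an infinite market with diversifiable noise, nothing does: the pair identifies the entire joint law, bulk included, among all integrable laws. The reason is that diversified portfolios generate a heat flow for which VaR and ES are Cauchy data. In finite markets we prove a logarithmic stability bound and show that its order is optimal. For $d$ Gaussian assets, the largest excess tail score compatible with exact VaR–ES matching has order $1/\log^2 d$ on the worst portfolio and $1/d^2$ on a random one.

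## 1 Introduction

A risk simulator produces joint scenarios but is judged on the portfolios built from them. Tail-GAN [Cont et al., 2025] trains a generator to reproduce each portfolio's VaR and ES. TailDiff [Zhao et al., 2026] replaces this pair with the complete tail law, scored by the tail-law CRPS (TL–CRPS). In support of that choice, Proposition 1 of Zhao et al. shows that two laws sharing the pair can differ in score by up to $\alpha(\mathrm{VaR}_\alpha-\mathrm{ES}_\alpha)$, with a sharp constant.

That comparison treats one portfolio at a time. A generator cannot choose its portfolio laws separately, since they are all projections of one joint law. How much of this freedom survives when the pair must be correct for all portfolios at once?

The answer depends on diversification. We prove three results:

- **Identification:** If an infinite market contains diversifiable noise, the pair at one level determines its law. Neither member suffices alone, and a common random volatility can destroy the conclusion.
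- **Stability:** In a finite market, the distribution function of every regular portfolio is determined up to $O(1/\log(2/\eta))$, where $\eta$ measures the failure of diversification.
- **Sharp rates:** For a Gaussian market, the constant bound above becomes $\Theta(\log^{-2}d)$ for the worst portfolio and $\Theta(d^{-2})$ on average.

## 2 Related Work

### 2.1 Tail Objectives

Tail-GAN relies on the joint elicitability of VaR and ES [Fissler and Ziegel, 2016]. TL–CRPS is an instance of the tail scores of Fissler et al. [2026]. The closest result to ours is the proposition of Zhao et al. quoted above. We know of no earlier improvement that uses the compatibility of different portfolios.

### 2.2 Identification from Projections

Cramér and Wold [1936] identify a law from all quantiles of all linear projections. Koshevoy and Mosler [1997] use zonoid regions, equivalently portfolio ES, at all levels. Support theorems use all half-spaces that miss a convex set. Under decay or support assumptions, they recover the measure outside that set [Boman and Lindskog, 2009].

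Each of these results uses a continuum of numbers per direction. Coarser summaries, such as a single zonoid [Molchanov et al., 2014] or halfspace depth [Nagy et al., 2019], do not identify a general law. Our theorem uses two numbers per direction and places its structural assumption on the reference law only.

### 2.3 Random Projections and Unique Continuation

Our diversification condition is a first-moment version of the conditions of Diaconis and Freedman [1984]. We exploit it through Hoeffding's two-copy argument, as do Dümbgen and Zerial [2011]. Bobkov et al. [2020] obtain nearly $1/d$ normal approximation of typical projections under a second-order correlation condition. The laws we consider may have infinite variance.

Several tools are classical: unique representation of boundary moments [Karlin and Studden, 1966], sideways uniqueness for the heat equation [Cannon, 1984], logarithmic stability of Cauchy problems [John, 1960], and the smoothing argument of Esseen [1945]. Our worst-portfolio construction also uses the known failure of half-space data to identify measures homogeneous of integer degree [Boman and Lindskog, 2009].

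## 3 The Portfolio Identification Problem

### 3.1 From Scenarios to Portfolio Risk

Fix $\alpha\in(0,1/2)$. A *market* is a law on $\mathbb R^d$, $d\le\infty$, with integrable coordinates. Coordinates may index assets, dates, or both. A *portfolio* is a vector $w$ with finitely many non-zero entries. For a market $P$, let $P_w$ denote both the law and the CDF of $w\cdot X$.

For an integrable scalar law $F$ with lower quantile function $F^{-1}$, set $\mathrm{VaR}_\alpha=F^{-1}(\alpha)$ and $\mathrm{ES}_\alpha=\alpha^{-1}\int_0^\alpha F^{-1}(u)\,du$. Then
$$\mathbb E_{Y\sim F}(\mathrm{VaR}_\alpha-Y)^+=\alpha(\mathrm{VaR}_\alpha-\mathrm{ES}_\alpha).\tag{1}$$

### 3.2 Measuring the Remaining Freedom

Given a reference market $P$, let $\mathfrak F_\alpha(P)$ be the set of markets $Q$ such that $Q_w$ and $P_w$ have the same $\mathrm{VaR}_\alpha$ and $\mathrm{ES}_\alpha$ for every $w$. For such a $Q$, write $D_w=Q_w-P_w$. With the tail law $F^\alpha=\min\{F,\alpha\}/\alpha$, define
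$$\mathcal E_w(Q)=\alpha\int_{\mathbb R}(Q_w^\alpha-P_w^\alpha)^2dx=\frac1\alpha\int_{-\infty}^{\mathrm{VaR}_\alpha(P_w)}D_w(x)^2dx.\tag{2}$$
When $P_w$ is continuous and strictly increasing near its VaR, this is the excess TL–CRPS of $Q_w$ [Zhao et al., 2026, Thm. 1]. It measures what a tail-law objective can detect after a VaR–ES objective is fully satisfied.

## 4 Diversification as Heat Flow

### 4.1 Diversified Overlays

For independent $X,X'\sim P$, define the *diversification defect*
$$\eta(P)=\inf_A\Big\{\mathbb E\big|\,|AX|-1\big|+\mathbb E\big|\cos\angle(AX,AX')\big|\Big\}\in[0,1].\tag{3}$$
The infimum runs over matrices with finitely many non-zero entries, and the cosine is zero if either vector vanishes. For example, $A=I/\sqrt d$ gives $\eta(N(0,I_d))=O(d^{-1/2})$.

Let $G$ be a standard Gaussian vector. If $A$ has a small defect, the random portfolio $A^\top G$ earns approximately an independent standard normal return under $P$. Adding it to $w$ therefore smooths $P_w$ by the heat kernel. Under $Q$, this return could have a random scale. A convexity argument shows that matching both VaR and ES forces the scale to be nearly one.

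### 4.2 The Pair as Cauchy Data

Fix $w$, put $Y=w\cdot X$, and let $Z$ be an independent standard normal variable. For $t>0$ define
$$H(x,t)=P(Y+\sqrt tZ\le x),\qquad U(x,t)=(\mathbb E_Q-\mathbb E_P)(x-Y-\sqrt tZ)^+.$$
Let $v(t)$ solve $H(v(t),t)=\alpha$. Both $H$ and $U$ solve $\partial_t=\frac12\partial_x^2$, and $U_x$ is the Gaussian smoothing of $D_w$.

**Lemma 1 (Small Cauchy data).** *Let $Q\in\mathfrak F_\alpha(P)$, $s>0$ and $v=v(s^2)$. Put*
$$\kappa=\min_{|x-v|\le s}sH_x(x,s^2),\qquad \Lambda=\frac{1+\mathbb E_P|Y|/s}{\kappa}.$$
*Then, with $C$ depending only on $\alpha$,*
$$s^{-1}|U(v,s^2)|+|U_x(v,s^2)|\le C\Lambda\,\eta(P)^{1/24}.$$

Along the quantile curve, ES thus fixes the value of $U$ and VaR fixes its slope. Appendix B.1 gives the proof.

## 5 Theoretical Analysis

We treat infinite markets first, then general finite markets, and finally the Gaussian case.

**Identification.** When the defect vanishes, Lemma 1 supplies exact Cauchy data.

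**Theorem 1 (Identification from one level).** *If $\eta(P)=0$, then $\mathfrak F_\alpha(P)=\{P\}$.*

**Interpretation:** In such a market, matching the pair on linear portfolios also matches their tail laws, their bulks, and the law of every nonlinear strategy. The next result shows that the hypotheses cannot simply be dropped. Appendix B.2 proves both statements.

**Proposition 1 (Common volatility).** *Let $P$ be the law of $(SZ_1,SZ_2,\dots)$, where the $Z_i$ are independent standard normal variables and $S>0$ is integrable and independent of them.*

1. *If $S$ is constant, the pair identifies $P$, but neither VaR nor ES does so alone.*
2. *Otherwise, some $Q\in\mathfrak F_\alpha(P)$ has $\mathcal E_w(Q)>0$ for every $w\ne0$.*

**Finite-market stability.** For $K\ge1$, call a scalar law *$K$-regular* if it has a density $f$ satisfying
$$(1+|x|)^2f(x)\le K,\qquad \int|x|f(x)\,dx\le K,\qquad f\ge1/K\ \text{ within distance }1/K\text{ of its VaR}.$$
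Gaussian laws and integrable Student laws are regular for a suitable $K$.

**Theorem 2 (Logarithmic stability).** *Let $Q\in\mathfrak F_\alpha(P)$ and let $P_w$ be $K$-regular. Then, with $C$ depending only on $\alpha$ and $K$,*
$$|D_w(x)|\le\frac{C\,(1+|x|)^{-3/4}}{\log(2/\eta(P))}\quad\text{for all }x,\qquad\text{and hence}\qquad \mathcal E_w(Q)\le\frac{C}{\log^2(2/\eta(P))}.$$

No regularity is required of $Q$. The proof is in Appendix B.3.

**Sharp rates.** The logarithm cannot be improved, although most portfolios are far better determined.

**Theorem 3 (Worst and typical portfolios).** *Let $P=N(0,I_d)$ with $d\ge d_0(\alpha)$, and let $\theta$ be uniform on the unit sphere. Up to constants depending only on $\alpha$,*
$$\sup_{Q\in\mathfrak F_\alpha(P)}\ \sup_{|w|=1}\mathcal E_w(Q)\asymp\frac1{\log^2d},\qquad \sup_{Q\in\mathfrak F_\alpha(P)}\mathbb E_\theta\,\mathcal E_\theta(Q)\asymp\frac1{d^2}.$$
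*Both upper bounds remain valid when the last integral in (2) is taken over all of $\mathbb R$.*

**Interpretation:** Once the pair is matched, a tail-law objective on dense random portfolios has little left to correct. Exceptional portfolios can carry much larger errors, and our example places one in a single asset. Appendices B.4 and B.5 prove the two rates.

## 6 Examples

**Long horizons.** Suppose that one asset has stationary ergodic returns with variance $\varsigma^2\in(0,\infty)$ and autocovariances tending to zero. Let $A$ centre its first $n$ returns at their sample mean and divide by $\varsigma\sqrt n$. The ergodic theorem gives $|AX|^2\to1$ in $L^1$. If $\Sigma_n$ is the covariance matrix of these returns, then
$$\mathbb E\langle AX,AX'\rangle^2\le\|\Sigma_n\|_F^2/(n^2\varsigma^4)\to0.$$
Hence $\eta(P)=0$, whatever the other assets do.

The first asset in the synthetic benchmark of Zhao et al. has independent Gaussian increments. Over an unbounded horizon, VaR and ES of deterministic trading schedules therefore identify all five assets jointly, including the GARCH components.

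**Factor markets.** Let $X=B\xi+\varepsilon\in\mathbb R^d$, where $B$ has rank $k<d$ and $\xi$ is any integrable factor vector. Suppose that the $\varepsilon_i$ are independent and centred, with unit variance and bounded fourth moments. Take $A=\Pi/\sqrt{d-k}$, where $\Pi$ projects orthogonally to the range of $B$. Both $\operatorname{Var}|AX|^2$ and $\mathbb E\langle AX,AX'\rangle^2$ are $O(1/(d-k))$. Thus $\eta(P)=O((d-k)^{-1/2})$, even with heavy-tailed factors.

## 7 Discussion

The additional information in a complete tail law depends on the market as well as on the score. With diversifiable noise, the VaR–ES pairs of other portfolios already contain it in the limit. Under a common random volatility, the tail law can remain more informative at every market size.

**Limitations and future work.** The results concern population laws and use all long–short portfolios. They do not cover a fixed finite training set or long-only constraints. Appendix B.3 allows approximate matching, but the stability is logarithmic, so tail-law objectives may still help considerably in practice. Our constants depend on $\alpha$, and we prove sharpness only for a Gaussian reference. Characterising all markets identified by the pair remains open.

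## A Formal Background

### A.1 Notation and Standard Facts

Write $\Phi$ and $\varphi$ for the standard normal CDF and density, $\varphi_t$ for the $N(0,t)$ density, and $z=\Phi^{-1}(\alpha)<0$. Constants $c,C>0$ may change between occurrences. They depend only on $\alpha$, and also on $K$ in Appendix B.3. We use four facts.

- **(F1)** By Markov's inequality, $|\mathrm{VaR}_\alpha(F)|\le\mathbb E_F|Y|/\alpha$.
- **(F2)** If $\xi,\xi'$ are jointly Gaussian with correlation $\rho$, then $|\operatorname{Cov}(\mathbf 1\{\xi\le x\},\mathbf 1\{\xi'\le x\})|\le|\rho|/4$ [Gebelein, 1941].
- **(F3)** The CDF $\Phi_\sigma$ of $\sigma Z$ satisfies $\|\Phi_\sigma-\Phi\|_\infty\le C|\sigma-1|$ and $\Phi_\sigma(z+\delta)-\Phi_\sigma(z)\le C\delta$ for all $\sigma,\delta\ge0$.
- **(F4)** A holomorphic function bounded by $M$ on a disc, and by $\epsilon\le M$ on a diameter, is bounded by $M^{1-c}\epsilon^c$ on the concentric disc of half the radius. This is the two-constants theorem.

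### A.2 The Gaussian Scale Curve

For $\sigma\ge0$, let $a(\sigma)=\Phi_\sigma(z)$ and $b(\sigma)=\mathbb E(z-\sigma Z)^+$. Then
$$a'(\sigma)=|z|\sigma^{-2}\varphi(z/\sigma),\qquad b'(\sigma)=\varphi(z/\sigma),\qquad b'/a'=\sigma^2/|z|.\tag{4}$$
Thus $(a,b)$ traces the graph of a strictly convex function on $[0,1/2)$, which tends to infinity at $1/2$. The height of this graph above its tangent at $\sigma=1$ is
$$\Psi(\sigma)=b(\sigma)-b(1)-\frac{a(\sigma)-\alpha}{|z|}.$$
Since $\Psi'(\sigma)=\varphi(z/\sigma)(1-\sigma^{-2})$,
$$\Psi(\sigma)\asymp\psi(\sigma):=\min\{|\sigma-1|,(\sigma-1)^2\}.\tag{5}$$

## B Proofs

### B.1 Proof of Lemma 1

Take any $A$ and $\eta\in(0,1]$ for which the bracket in (3) is at most $\eta$. It suffices to prove the bound with this $\eta$. Put $\sigma=|AX|$ and $w_G=w+sA^\top G$. Given $X$, the variable $w_G\cdot X$ has the law of $Y+s\sigma Z$. Let $v_G$ be the common VaR of $P_{w_G}$ and $Q_{w_G}$. Note that $\kappa\le1\le\Lambda$.

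**Concentration of the threshold.** Write the variance of $P_{w_G}(x)$ over $G$ as an average of covariances over two independent copies of $X$. By (F2), it is at most $\eta/4$. By (F3), the mean of $P_{w_G}(x)$ is within $C\eta$ of $H(x,s^2)$. Hence
$$\mathbb E_G|P_{w_G}(x)-H(x,s^2)|\le C\sqrt\eta.$$
For $\delta\le1$, the values $H(v\pm\delta s,s^2)$ lie at least $\kappa\delta$ above and below $\alpha$. Markov's inequality gives
$$\Pr(|v_G-v|>\delta s)\le C\sqrt\eta/(\kappa\delta).$$
By (F1) and Minkowski's inequality, $\|v_G-v\|_{L^2}\le C(\mathbb E_P|Y|+s)$. Cauchy–Schwarz with $\delta=\eta^{1/6}$ now yields
$$\mathbb E|v_G-v|\le Cs\Lambda\eta^{1/6}.\tag{6}$$

**Transfer to $Q$.** The function $x\mapsto(\mathbb E_Q-\mathbb E_P)(x-w_G\cdot X)^+$ is 1-Lipschitz, and it vanishes at $v_G$ by (1). Averaging over $G$ gives
$$|(\mathbb E_Q-\mathbb E_P)(v-Y-s\sigma Z)^+|\le Cs\Lambda\eta^{1/6}.\tag{7}$$
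From now on let $\delta=\eta^{1/12}$. By (6), $|v_G-v|<\delta s$ except with probability at most $C\Lambda\delta$. On that event, $Q_{w_G}(v-\delta s)\le\alpha\le Q_{w_G}(v+\delta s)$. Therefore
$$Q(Y+s\sigma Z\le v-\delta s)-C\Lambda\delta\le\alpha\le Q(Y+s\sigma Z\le v+\delta s)+C\Lambda\delta.\tag{8}$$

**Concentration of the scale.** Apply (7) and (8) with $w=0$ and $s=1$, for which $v=z$ and $\Lambda\le C$. Since $b$ is Lipschitz and $\mathbb E_P|\sigma-1|\le\eta$, inequality (7) gives $\mathbb E_Qb(\sigma)\le b(1)+C\delta$. By (8) and (F3), $\mathbb E_Qa(\sigma)\ge\alpha-C\delta$. Hence $\mathbb E_Q\Psi(\sigma)\le C\delta$, and (5) gives
$$\mathbb E_Q|\sigma-1|\le C\sqrt\delta=C\eta^{1/24}.$$

Return to general $w$ and $s$. Replacing $\sigma$ by one changes (7) by at most $Cs\eta^{1/24}$, which proves the bound on $U$. By (F3), replacing $\sigma$ by one and removing the shifts $\pm\delta s$ changes (8) by at most $C\eta^{1/24}$. Since $H(v,s^2)=\alpha$, this proves the bound on $U_x$. □

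### B.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Fix $Q\in\mathfrak F_\alpha(P)$ and $w$. The curve $v(t)$ is smooth because $H_x>0$. By the heat equation, the functions $f_k(t)=\partial_x^kU(v(t),t)$ satisfy
$$f_{k+2}=2f_k'-2v'f_{k+1}.\tag{9}$$
Lemma 1 gives $f_0=f_1=0$, so every $f_k$ vanishes. As a Gaussian convolution of a bounded function, $U(\cdot,t)$ is entire, and it is therefore zero. Thus $D_w*\varphi_t=0$ for all $t$, which gives $Q_w=P_w$. The Cramér–Wold theorem identifies all finite-dimensional marginals. □

*Proof of Proposition 1.* All portfolio laws of such a market are rescalings of the law of $SZ$. If $S$ is constant, Theorem 1 applies. Any non-constant two-point $S'>0$ can be rescaled so that $S'Z$ has the same VaR as $SZ$, or alternatively the same ES.

If $S$ is not constant, rescale so that $SZ$ has VaR $z$. By strict convexity, the point $(\alpha,\mathbb Eb(S))$ lies strictly above the curve of Appendix A.2. For each $\sigma_1\in(0,1)$, the ray from $(a(\sigma_1),b(\sigma_1))$ through this point meets the curve again. This gives a continuum of two-point laws $S'$ with $\mathbb Ea(S')=\alpha$ and $\mathbb Eb(S')=\mathbb Eb(S)$. By (1), each defines a member of $\mathfrak F_\alpha(P)$.

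Choose one whose law differs from that of $S$. Gaussian scale mixtures are symmetric, have analytic CDFs on $(-\infty,0)$, and determine their mixing laws. The tail laws of $SZ$ and $S'Z$ must therefore differ. □

### B.3 Proof of Theorem 2

Write $D=D_w$ and $\eta=\eta(P)$. By Theorem 1 we may assume $\eta>0$, and we set $L=\log(1/\eta)$. Applying (1) and (F1) to $\pm w$ gives $\mathbb E_Q|Y|\le C$, so
$$|D(x)|\le C/(1+|x|).\tag{10}$$
We may therefore assume that $L$ is large.

**The quantile curve.** Let $\ell=\min\{s,1\}$. We claim that, for all $s>0$,
$$|v(s^2)|\le C(1+s),\qquad \kappa\ge c\ell,\qquad \Lambda\le C\ell^{-2}.\tag{11}$$
The first bound is (F1), and the third follows from the second.

For the second, suppose first that $s\le1/(4K^3)$. Since $|H(x,s^2)-P_w(x)|\le Ks$, the point $v=v(s^2)$ lies within $K^2s$ of the VaR of $P_w$. Every $x$ with $|x-v|\le s$ is then within $1/(2K)$ of that VaR, so $H_x=\mathbb Ef(x-sZ)\ge c$. For larger $s$, we have $|x|\le Cs$ and $P(|Y|\le2K)\ge1/2$. Hence $sH_x=\mathbb E_P\varphi((x-Y)/s)\ge c$.

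**Complex continuation.** Fix $s\ge L^{-1/2}$ and $v=v(s^2)$, and set
$$\widetilde H(y,\tau)=\frac{H(v+sy,s^2\tau)-\alpha}{\ell},\qquad \widetilde U(y,\tau)=\frac{U(v+sy,s^2\tau)}s.$$
Both solve the heat equation and extend holomorphically to $y\in\mathbb C$, $\operatorname{Re}\tau>0$.

Their $y$-derivatives are the convolutions of $\varphi_\tau$ with $sf(v+s\,\cdot)/\ell$ and with $D(v+s\,\cdot)$. The first of these functions is bounded by $K$ if $s\le1$ and has unit integral otherwise. The second is bounded by one. Moreover, $\widetilde H(0,1)=0$, and $|\widetilde U(0,1)|\le1$ by Lemma 1. Integrating the derivatives in $y$ and $\tau$ gives
$$|\widetilde H|+|\widetilde U|\le C\qquad\text{on }\{|y|\le1,\ |\tau-1|\le1/2\}.$$

By (11), $\widetilde H_y(0,1)\ge c$. The holomorphic implicit function theorem therefore gives a radius $\rho=\rho(\alpha,K)\le1/8$ and a holomorphic root $y(\tau)$ of $\widetilde H$ on $|\tau-1|<4\rho$, with $y(1)=0$ and $|y(\tau)|\le1$. For real $\tau$ this root is real, so it equals $(v(s^2\tau)-v)/s$.

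Put $f_k(\tau)=\partial_y^k\widetilde U(y(\tau),\tau)$. The functions $f_0,f_1$ are bounded by $C$ on this disc. By Lemma 1 and (11), they are bounded by $CLe^{-L/24}$ on its real diameter. By (F4), they are at most $e^{-cL}$ on $|\tau-1|\le2\rho$, where also $|y'|\le C$.

Fix $k\ge1$. For $j\le k$, let $M_j$ be the supremum of $|f_j|$ on $|\tau-1|\le2\rho-j\rho/k$. Recursion (9), with $y'$ in place of $v'$, and Cauchy's estimate give
$$M_{j+2}\le CkM_j+CM_{j+1}.$$
Thus $|f_k(1)|\le e^{-cL}(C\sqrt k)^k$. Summing the Taylor series gives $|\widetilde U_y(y,1)|\le Ce^{-cL+C|y|^2}$. For some $c_1>0$, it follows that
$$|\widetilde U_y(y,1)|\le e^{-cL}\qquad\text{for all complex }|y|\le2c_1\sqrt L.\tag{12}$$

**Local averages of $D$.** Given $x\in\mathbb R$, choose $s=C_1(1+|x|)/\sqrt L$ with a large constant $C_1\ge1$. By (11), $y_0=(x-v)/s$ satisfies $|y_0|\le c_1\sqrt L$. For real $|\xi|\le c_1\sqrt L$, inequality (12) gives
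$$\Big|\int\varphi(u)e^{-i\xi u}D(x-su)\,du\Big|=e^{-\xi^2/2}\,|\widetilde U_y(y_0+i\xi,1)|\le e^{-cL}.$$

The function $J(r)=(\sin(r/6)/(r/6))^6$ is the characteristic function of a law on $[-1,1]$. Averaging over $\xi$ therefore allows us to replace $e^{-i\xi u}$ by $J(c_1\sqrt L\,u)$. Let $T/C_1$ have density proportional to $\varphi(r/\sqrt L)J(c_1r)$. Its normalising integral is bounded below, and $J(r)\le Cr^{-6}$. Substituting $u=r/\sqrt L$ gives
$$\mathbb ET^4\le C,\qquad \big|\mathbb ED\big(x-(1+|x|)T/L\big)\big|\le e^{-cL}\quad\text{for every }x.\tag{13}$$

**Removing the average.** Let $M=\sup_x(1+|x|)^{3/4}|D(x)|$, which is finite by (10). Choose $x_0$ attaining at least $M/2$, and put $R=1+|x_0|$. If $R>L^4$, then (10) gives $M\le C/L$.

Otherwise, suppose that $D(x_0)\ge0$. The negative case is the same with the shift reversed. For a large constant $\lambda$, set $x=x_0+2\lambda R/L$ and $\zeta=x-(1+|x|)T/L$. For large $L$ we have $R/2\le1+|x|\le2R$. There are three cases.

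- If $|T|\le\lambda$, then $x_0\le\zeta\le x_0+4\lambda R/L$. Monotonicity of $Q_w$ and the bound on $f$ give $D(\zeta)\ge D(x_0)-C\lambda/(LR)$. This case has probability at least $1/2$.
- If $\lambda<|T|\le L/2$, then $1+|\zeta|\ge R/4$, so $|D(\zeta)|\le4MR^{-3/4}$. This case has probability at most $C\lambda^{-4}$.
- If $|T|>L/2$, we use $|D|\le1$. This case has probability at most $CL^{-4}$.

Multiplying (13) by $R^{3/4}\le L^3$ gives
$$M/4\le CM\lambda^{-4}+C\lambda/L+L^3e^{-cL}.$$
For sufficiently large $\lambda$, this implies $M\le C/L$. □

**Remark 1 (Approximate matching).** Suppose that the VaR and ES errors are at most $\epsilon\,\mathbb E_P|w\cdot X|$ for every $w$, with $\epsilon\le1$. Then (6) holds for the VaR of $Q_{w_G}$ with an additional term $Cs\Lambda\epsilon$, and (7) gains the same term. Bound (10) is unchanged. Lemma 1 and the CDF bound of Theorem 2 therefore hold with $\max\{\eta(P),\epsilon\}$ in place of $\eta(P)$.

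### B.4 Proof of Theorem 3: The Worst Portfolio

The upper bound follows from Theorem 2, since $\eta(P)\le Cd^{-1/2}$. For the lower bound, we add an oscillation that barely affects the pair, cancel its effect exactly, and then restore positivity.

For a signed measure $m$ and a unit vector $\theta$, put $u_m(\theta,y)=\int(y-\theta\cdot x)^+dm(x)$. The *data* of $m$ are
$$m(\mathbb R^d),\qquad m\{\theta\cdot x\le z\},\qquad u_m(\theta,z).$$
By (1), an integrable measure $Q\ge P/2$ with the same data as $P$ for every $\theta$ belongs to $\mathfrak F_\alpha(P)$. Set $L=24\log d$, $\delta=e^{-L/3}=d^{-8}$ and $\gamma=|\theta_1|$.

**The oscillation.** Define
$$I=\{\zeta:2|z|+2\le|\zeta|\le2|z|+3\},\qquad \chi=\mathbf 1_I*\varphi_{1/L},\qquad p(y)=\chi(y)\cos(Ly),$$
$$m_0=\epsilon L^{-10}p^{(10)}(x_1)\,dx_1\otimes N(0,I_{d-1}).$$
Since $|\chi^{(j)}(y)|\le C_jL^{j/2}e^{-L\operatorname{dist}(y,I)^2/4}$, a small constant $\epsilon>0$ ensures $|m_0|\le P/4$.

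We have $e^{iLy}\varphi_{1/L}(y-\zeta)=e^{iL\zeta-L/2}\varphi_{1/L}(y-\zeta-i)$. Projecting these Gaussians, and using that $p$ is even, gives
$$u_{m_0}(\theta,y)=\epsilon L^{-10}\gamma^{10}\,\partial_y^8\operatorname{Re}\int_Ie^{iL\zeta-L/2}\varphi_\tau(y-\gamma\zeta-i\gamma)\,d\zeta,\qquad \tau=1-\gamma^2+\gamma^2/L.$$
At $y=z$, the exponent in $\varphi_\tau$ has real part $(\gamma^2-(z-\gamma\zeta)^2)/(2\tau)$. For $\gamma\ge1/2$ this is non-positive, because $|z-\gamma\zeta|\ge1$. For $\gamma\le1/2$ it is at most $1/6$. Derivatives in $y$ and $\gamma$ cost only powers of $1/\tau\le L$. Hence
$$e_0(\gamma):=u_{m_0}(\theta,z),\qquad e_1(\gamma):=\partial_yu_{m_0}(\theta,z)$$
are $\gamma^{10}$ times functions whose $C^k[0,1]$ norms are at most $C_k\delta$.

**Exact cancellation.** For $r\le z$, put $E_0(r)=(r/z)e_0(z/r)$ and $E_1(r)=e_1(z/r)$. Define
$$V_2=\frac{r^3(E_1-E_0')}{2z^2},\qquad V_1=E_0-\frac{z^2}{r^2}V_2.$$
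Differentiating the second definition shows that, at $r=z/\gamma$,
$$\gamma V_1+\gamma^3V_2=e_0(\gamma),\qquad V_1'+\gamma^2V_2'=e_1(\gamma).\tag{14}$$
The bounds on $e_0,e_1$ give $|V_1^{(k)}|\le C_k\delta|r|^{-9}$ and $|V_2^{(k)}|\le C_k\delta|r|^{-7}$. Let $W''=V_2$, integrating twice from $-\infty$. By polynomial interpolation on $[z,-z]$, extend $V_1$ and $W$ to even $C^8$ functions satisfying
$$|V_1^{(k)}(r)|+|W^{(k)}(r)|\le C\delta(1+|r|)^{-5},\qquad k\le8.$$
Extend $V_2$ as $W''$. Let $m$ be the measure with density $V_1''$ along the first coordinate axis, plus the measure on $\mathbb R^d$ with density
$$h(x)=-\frac12\int_0^\infty g_t(x_1)\prod_{i\ge2}\varphi_t(x_i)\,dt,\qquad g_t=W^{(6)}*\varphi_t.$$
Place the derivatives on $W$ for $t\le1$ and on $\varphi_t$ for $t>1$. This gives
$$\int|y|^j\big(|g_t|+|yg_t'|\big)dy\le C\delta(1+t)^{j/2-3},\qquad j=0,2.$$
Integrating the remaining Gaussian coordinates, we obtain
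$$\int(1+|x|^2)\big(|h|+|x\cdot\nabla h|\big)dx\le Cd^2\delta\int_0^\infty(1+t)^{-2}dt\le Cd^2\delta.\tag{15}$$

The Fourier transform of $h$ is $\xi_1^2|\xi|^{-2}\widehat{V_2''}(\xi_1)$. Thus the projection of $m$ along $\theta$ is the image of $(V_1''+\gamma^2V_2'')(r)\,dr$ under $r\mapsto\gamma r$. For $\gamma>0$, it follows that
$$u_m(\theta,y)=\gamma V_1(y/\gamma)+\gamma^3V_2(y/\gamma).$$
For $\gamma=0$, the projections of $m$ and $m_0$ both vanish. Both measures have total mass zero, so (14) shows that $m_0-m$ has zero data in every direction.

**Restoring positivity.** Use polar coordinates $x=R\omega$. By (15), on almost every ray $R^{d+2}|h|$ has lower limit zero at infinity. Hence
$$\sup_RR^{d+2}|h(R\omega)|\le\int_0^\infty\big|(d+2)h+x\cdot\nabla h\big|R^{d+1}dR.$$
Together with (15) and the bound on $V_1''$, this gives
$$|m|\le R^{-3}dR\,\nu(d\omega)$$
for a positive measure $\nu$ on the sphere of mass at most $Cd^3\delta$.

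Enlarge $\nu$ by adding its reflection. Then add symmetric atoms along the eigenvectors of $\int\omega\omega^\top d\nu$ until this matrix equals $\lambda I_d$. The mass of $\nu$ is now at most $Cd^4\delta$.

Let $\mu$ equal $|m|$ on $\{R\le|z|/2\}$ and $R^{-3}dR\,\nu(d\omega)$ elsewhere. Then $\mu\ge|m|$, and $\mu$ has a finite first moment. For $y<z/2$,
$$\mu\{\theta\cdot x\le y\}=\int_{\theta\cdot\omega<0}\frac{(\theta\cdot\omega)^2}{2y^2}\,d\nu=\frac{\lambda}{4y^2}.$$
So the data of $\mu$ are independent of $\theta$ and bounded by $Cd^4\delta$.

For $j=0,1,2$, let $\sigma_j=1-j/(4d)$ and $N_j=N(0,\sigma_j^2I_d)$. Then $N_j\le\sigma_j^{-d}P\le2P$. By (4), the three data vectors $(1,a(\sigma_j),b(\sigma_j))$ have a determinant of modulus at least $cd^{-3}$. Consequently, $\sum_j\beta_jN_j$ has the same data as $\mu$ for some coefficients $|\beta_j|\le Cd^7\delta=C/d$.

**The resulting market.** Set
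$$Q=P+m_0+(\mu-m)-\sum_j\beta_jN_j.$$
This measure has the same data as $P$, and $Q\ge P/2$ for large $d$. Hence $Q\in\mathfrak F_\alpha(P)$. Its first marginal differs from $\Phi$ by
$$\epsilon L^{-10}p^{(9)}(y)+O(1/d)=-\epsilon L^{-1}\chi(y)\sin(Ly)+O(L^{-3/2}).$$
On the negative component of $I$, which lies below $z$, we have $\chi\ge1/3$. For $w=(1,0,\dots,0)$, this gives $\mathcal E_w(Q)\ge c/L^2$. □

### B.5 Proof of Theorem 3: A Typical Portfolio

Write $X=\sqrt d\,\sigma\omega$ with $\sigma\ge0$ and $|\omega|=1$, choosing $\omega$ arbitrarily when $X=0$. Given $X$, the variable $\theta\cdot X$ has the law of $\sigma T$, where $T=\sqrt d\,\theta_1$. Let $F_d$ be the CDF of $T$ and $\rho_d(t)\propto(1-t^2/d)_+^{(d-3)/2}$ its density. For large $d$, we have $\rho_d+|\rho_d'|\le Ce^{-t^2/8}$. Uniformly on compact sets,
$$\rho_d(t)=\varphi(t)\Big(1-\frac{t^4-6t^2+3}{4d}+O(d^{-2})\Big).\tag{16}$$

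Fix $Q\in\mathfrak F_\alpha(P)$. Since $z\ne0$, Fubini's theorem shows that $Q_\theta$ has no atom at $z$ for almost every $\theta$. For these $\theta$, we have $Q_\theta(z)=\alpha$.

**The radius.** Let $a_d(\sigma)=\Pr(\sigma T\le z)$ and $b_d(\sigma)=\mathbb E(z-\sigma T)^+$. Averaging the constraints over $\theta$ shows that $a_d$ and $b_d$ have the same means under $Q$ and $P$. Direct differentiation gives
$$a_d'=|z|\sigma^{-2}\rho_d(z/\sigma),\qquad b_d'=\frac{d-z^2/\sigma^2}{d-1}\rho_d(z/\sigma).$$
Define
$$\Psi_d=b_d-b_d(1)-\frac{d-z^2}{(d-1)|z|}\big(a_d-a_d(1)\big).$$
Its derivative is $\frac d{d-1}\rho_d(z/\sigma)(1-\sigma^{-2})$, so $\Psi_d\asymp\psi$ uniformly in large $d$. Therefore
$$\mathbb E_Q\psi(\sigma)\asymp\mathbb E_Q\Psi_d=\mathbb E_P\Psi_d\asymp1/d.\tag{17}$$

The map $\sigma\mapsto F_d(\cdot/\sigma)-F_d$ takes values in $L^2(\mathbb R)$. Its derivative has norm $O(\sigma^{-1/2})$, and its second derivative is bounded on $[1/2,3/2]$. Its first-order Taylor remainder at one is thus $O(\psi(\sigma))$. The same remainder bound holds for $a_d$, and $a_d'(1)\ge c$. Expanding $a_d$ and using (17) gives $|(\mathbb E_Q-\mathbb E_P)\sigma|\le C/d$. Hence $\overline D=\mathbb E_\theta D_\theta$ satisfies
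$$\|\overline D\|_2\le C/d.\tag{18}$$

**Spherical harmonics.** We use the following standard facts [Müller, 1966]. Let $p_l$ be the degree-$l$ Gegenbauer polynomial for $S^{d-1}$, normalised by $p_l(1)=1$. There are vectors $Y_l(\omega)$, whose entries span the degree-$l$ harmonics, such that
$$\langle Y_l(\omega),Y_l(\omega')\rangle=p_l(\omega\cdot\omega').$$
Laplace's formula states that $p_l(t)=\mathbb E(t+i\sqrt{1-t^2}\,\vartheta)^l$, where $\vartheta$ is a coordinate of a uniform point on $S^{d-2}$. The base has modulus at most one, so
$$|p_l(t)|\le t^2+C/d\quad(l\ge2),\qquad |p_l(t)|\le2t^4+C/d^2\quad(l\ge4).\tag{19}$$

Let $h_l$ be the orthonormal polynomials of $T$, and put $\lambda_l(x)=\int_{-\infty}^xh_l\rho_d$. For $l\ge1$, interpret $\lambda_l(x/\sigma)$ as zero when $\sigma=0$. Parseval's identity gives
$$\mathbb E_\theta\|D_\theta\|_2^2=\|\overline D\|_2^2+\sum_{l\ge1}B_l,\qquad B_l=\int\big|\mathbb E_Q\lambda_l(x/\sigma)Y_l(\omega)\big|^2dx.\tag{20}$$
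The two constraints are constant in $\theta$, so their harmonic components vanish. For $l\ge1$,
$$\mathbb E_Q[k(\sigma)Y_l(\omega)]=0\quad\text{for }k(\sigma)=\lambda_l(z/\sigma)\text{ and for }k(\sigma)=\mathbb E[(z-\sigma T)^+h_l(T)].\tag{21}$$

**Angular spread.** Let $\mathcal G=\{|\sigma-1|\le1/2\}$ and $\Gamma=|\sigma-1|\mathbf 1_{\mathcal G^c}$. By (17),
$$Q(\mathcal G^c)+\mathbb E_Q\Gamma+\mathbb E_Q[(\sigma-1)^2\mathbf 1_{\mathcal G}]\le C/d.$$
Since $h_2$ is a positive multiple of $t^2-1$, we have $0\le\lambda_2(z/\sigma)\le1$. By (16), also $\lambda_2(z/\sigma)\ge c$ on $\mathcal G$. Apply (21) to the harmonic $(\omega\cdot e)^2-1/d$ and add the mass of $\mathcal G^c$. This gives
$$\sup_{|e|=1}\mathbb E_Q(\omega\cdot e)^2\le C/d.\tag{22}$$

We claim that every Hilbert-valued $g$ with $|g(\sigma)|\le|\sigma-1|$ satisfies
$$\big|\mathbb E_Q\,g(\sigma)\otimes Y_l(\omega)\big|\le C/d\qquad(l\ge1).\tag{23}$$
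The contribution of $\mathcal G^c$ is at most $\mathbb E_Q\Gamma$. We may therefore assume that $g$ vanishes there, so that $\mathbb E_Q|g|^2\le C/d$. For $l=1$ we have $Y_1=\omega$, and the claim follows from (22) and Cauchy–Schwarz in each coordinate of $g$. For $l\ge2$, let primes denote an independent copy under $Q$. By (19) and (22), the squared norm is
$$\mathbb E\big[\langle g(\sigma),g(\sigma')\rangle p_l(\omega\cdot\omega')\big]\le\mathbb E\big[|g(\sigma)|^2|p_l(\omega\cdot\omega')|\big]\le C/d^2.$$

**Low degrees.** For $1\le l\le4$, both functions $k$ in (21) are Lipschitz, uniformly in $d$. As $d\to\infty$, their values at $\sigma=1$ tend to
$$-\varphi(z)\mathrm{He}_{l-1}(z)/\sqrt{l!}\qquad\text{and, for }l\ge2,\qquad \varphi(z)\mathrm{He}_{l-2}(z)/\sqrt{l!}.$$
Consecutive Hermite polynomials have no common zero, and $\mathrm{He}_0=1$. Thus one of the two functions has $|k(1)|\ge c$. Applying (23) to $k-k(1)$ and using (21) gives
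$$|\mathbb E_QY_l|\le C/d\qquad(1\le l\le4).\tag{24}$$
For these degrees, differentiating in $\sigma$ also gives $\|\lambda_l(\cdot/\sigma)-\lambda_l\|_2\le C|\sqrt\sigma-1|\le C|\sigma-1|$. By (23) and (24), $B_1+B_2+B_3\le C/d^2$.

**High degrees.** We have
$$p_4(t)=\frac{(d+2)(d+4)t^4-6(d+2)t^2+3}{d^2-1},\qquad \mathbb Ep_4(\omega\cdot\omega')=|\mathbb E_QY_4|^2.$$
Thus (22) and (24) imply $\mathbb E(\omega\cdot\omega')^4\le C/d^2$. Since $\sqrt\sigma\le2+\Gamma$, another use of (22) gives
$$\mathbb E\big[\sqrt{\sigma\sigma'}(\omega\cdot\omega')^4\big]\le4\mathbb E(\omega\cdot\omega')^4+\frac Cd\mathbb E\Gamma+(\mathbb E\Gamma)^2\le C/d^2.$$
For $l\ge4$, Cauchy–Schwarz in $x$ and (19) now yield
$$B_l\le\|\lambda_l\|_2^2\,\mathbb E\big[\sqrt{\sigma\sigma'}\,|p_l(\omega\cdot\omega')|\big]\le C\|\lambda_l\|_2^2/d^2.$$
Finally, $\sum_{l\ge1}\|\lambda_l\|_2^2=\int F_d(1-F_d)\le1$. Together with (18) and (20), this proves the upper bound.

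**Lower bound.** Let $Q$ place mass $\epsilon$ at the origin and spread the rest uniformly on the sphere of radius $\sqrt d\,\sigma_\epsilon$, where $(1-\epsilon)a_d(\sigma_\epsilon)=\alpha$. For $\epsilon=O(1/d)$, expansion (16) shows that this equation defines a continuous $\sigma_\epsilon=1+O(1/d)$. Every unit portfolio then has VaR $z$, and ES also matches exactly when
$$\epsilon\Psi_d(0)+(1-\epsilon)\Psi_d(\sigma_\epsilon)=\mathbb E_P\Psi_d.$$
Here $\Psi_d(0)\asymp1$, $\Psi_d(\sigma_\epsilon)=O(d^{-2})$ and $\mathbb E_P\Psi_d\asymp1/d$. The intermediate value theorem gives a solution $\epsilon\asymp1/d$.

Every sequence of dimensions tending to infinity has a subsequence along which $d\epsilon\to\beta>0$ and $d(\sigma_\epsilon-1)\to\beta'$. Along it, (16) gives, for $x<0$,
$$d\,D_\theta(x)\to-\beta\Phi(x)+\varphi(x)\Big(\frac{x^3-3x}4-\beta'x\Big).$$
This limit is non-zero for all sufficiently negative $x$, because $\Phi(x)/\varphi(x)\to0$. Fatou's lemma gives $\liminf_{d\to\infty}d^2\mathcal E_\theta(Q)>0$. Since $Q$ is rotation invariant, this proves the lower bound. □
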